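# When does overlap make Schwarz methods converge for time-harmonic elastic waves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For isotropic elastic waves in the plane, the Schwarz method with absorbing transmission conditions converges once the overlap exceeds a threshold. We ask which elastic media have such a threshold. For two half spaces and an open dense set of elasticity tensors in two and three dimensions, we prove that a threshold valid for all interface orientations and all non-glancing Fourier modes exists if and only if the slowness sheets are disjoint and convex.

If the medium has a conical acoustic axis, as almost every cubic crystal does, conditions of higher order do not help. Every fixed dissipative condition with continuous symbol diverges for some orientation, for all but finitely many overlaps. If in addition the anisotropy is weak, the worst convergence factor stays bounded away from one as the overlap grows.

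We then treat bounded domains with a smooth closed interface, at high frequency and with overlap proportional to the wavelength. In the convex case, with enough overlap and any fixed small attenuation, the method converges at a rate independent of the frequency. In the other cases the error can grow geometrically over arbitrarily many iterations, even without attenuation.

**Key words.** Domain decomposition, Schwarz methods, time-harmonic elastic waves, anisotropy, slowness surface.

**AMS subject classifications.** 65N55, 65F10, 74J05

## 1. Introduction

Schwarz methods for time-harmonic waves need absorbing transmission conditions. Without overlap, their convergence rests on an energy identity due to Després [6]. Overlap destroys this identity, but it damps evanescent waves and is generally expected to help; see the review by Gander and Zhang [9]. For the Helmholtz equation, Gong et al. [11] and Lafontaine and Spence [13] proved power contractivity for a model decomposition into two subdomains with sufficiently large overlap, and Galkowski et al. [8] treated perfectly matched layers. Cen et al. [5] recently obtained sufficient conditions for convergence for Maxwell's equations.

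For elastic waves, Brunet, Dolean and Gander showed that Dirichlet conditions lead to divergence [3]. They then analyzed the natural absorbing conditions for the Navier equations on two half planes [4]. They found that a small overlap can make the method diverge, while beyond a threshold overlap it converges at all frequencies except the two cut-offs. Non-overlapping methods with more accurate conditions were developed by Mattesi, Darbas and Geuzaine [16] and by Domínguez and Turc [7]. These works concern isotropic media.

Crystals, rocks and composites are anisotropic, and we know of no convergence analysis of overlapping Schwarz methods for waves in such media. Our goal is to decide whether enough overlap always restores convergence. It does not, and in three dimensions an arbitrarily weak anisotropy can remove the threshold. The cause is a glancing wave at which the slowness surface passes from convex to concave. This criterion differs from that of Bécache, Fauqueux and Joly [2] for perfectly matched layers, since backward waves are by themselves harmless here.

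We use Stroh's formalism [19] and standard facts on indefinite inner products [10]. Our energy near glancing waves is in the spirit of the symmetrizers of Kreiss [12] and of Métivier and Zumbrun [17]. The passage to curved interfaces borrows norm localization from the theory of limit operators [14].

Section 2 expresses the iteration matrix through two projections. Section 3 derives a sign condition at glancing waves and proves the divergence results. Section 4 proves convergence for large overlap and obtains the convexity criterion. Section 5 treats curved interfaces and heterogeneous media.

## 2. The Schwarz algorithm for anisotropic elastic waves

Let $d\in\{2,3\}$, and let $c$ be a real elasticity tensor with the usual symmetries, positive definite on symmetric matrices. After division by the density, the equations are
$$-\operatorname{div}(c\,\varepsilon(u))-\omega^2u=f. \tag{2.1}$$
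Put $\Gamma(p,q)_{ik}=\sum_{j,l}c_{ijkl}p_jq_l$ and $\Gamma(p)=\Gamma(p,p)$. The eigenvalues $\gamma_1\le\dots\le\gamma_d$ of $\Gamma(p)$ are homogeneous of degree two. The sets $\{\gamma_j=1\}$ are the *sheets* of the slowness surface. Throughout, $C$ and $\beta$ denote positive constants.

Fix a unit normal $n$, let $x$ be the coordinate along $n$, and let $\Omega_1=\{x<\delta\}$ and $\Omega_2=\{x>0\}$, with outer normals $n_1=n$ and $n_2=-n$. The iterate $u_j^m$ is the outgoing solution of (2.1) in $\Omega_j$ such that
$$\mathcal B_ju_j^m=\mathcal B_ju_{3-j}^{m-1}\ \text{ on }\partial\Omega_j,\qquad \mathcal B_ju=(c\,\varepsilon(u))n_j-iS_ju. \tag{2.2}$$
Here $S_j$ has a matrix symbol $S_j(n,k)$, where $k\perp n$ is the tangential Fourier variable. We call the conditions *dissipative* if both symbols are continuous in $(n,k)$ and have positive definite Hermitian part. Their order is not restricted. The *natural* conditions are
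$$S_1=S_2=\omega Z,\qquad Z=A^{1/2},\qquad A=\Gamma(n).$$
For isotropic media these are the conditions of Lysmer and Kuhlemeyer [15]. Up to the sign convention in time, they are the zeroth order Taylor conditions of [4].

Write the Fourier transform of the traction $(c\,\varepsilon(u))n$ as $i\tau$. The error $U=(u,\tau)$ satisfies $\partial_xU=iNU$, where, for any $\xi$, with $p=k+\xi n$ and $R=\Gamma(n,p)$,
$$(N-\xi)\begin{pmatrix}u\\ \tau\end{pmatrix}=\begin{pmatrix}A^{-1}(\tau-Ru)\\ (\omega^2-\Gamma(p))u-R^TA^{-1}(\tau-Ru)\end{pmatrix}. \tag{2.3}$$
The eigenvalues of $N$, with multiplicity, are the roots of $\det(\Gamma(k+\xi n)-\omega^2)$. Its eigenvectors are $(u,Ru)$ with $\Gamma(p)u=\omega^2u$.

The *flux* form is $[U,V]=U^*JV$, with $J=\left(\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right)$. For an eigenvector, (2.3) gives
$$\operatorname{Im}\xi\,[U,U]=\operatorname{Im}(\omega^2)|u|^2,\qquad\text{and}\qquad [U,U]=u^*\partial_n\Gamma(p)u\ \text{ if $\xi$ is real}. \tag{2.4}$$

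Until Section 5 we scale lengths so that $\omega=1$. The matrix $JN$ is real and symmetric. Hence flux is conserved in $x$, and the generalized eigenspaces of $\xi$ and $\xi'$ are flux-orthogonal unless $\xi'=\bar\xi$.

Call a real eigenvalue *definite* if the flux is definite on its eigenspace. Such an eigenvalue is semisimple, because an eigenvector in the range of $N-\xi$ has zero flux. Its spectral subspace remains definite under small perturbations.

The mode $k$ is *non-glancing* if all real eigenvalues are definite. In that case let $V_\pm$ be the sum of the generalized eigenspaces with $\pm\operatorname{Im}\xi>0$ and of the real eigenspaces with flux of sign $\pm$. By (2.4), $V_\pm$ is the limit as $\operatorname{Im}\omega\downarrow0$ of the space of solutions that decay as $x\to\pm\infty$. That space has dimension $d$, as one sees by deforming $k$ to $0$. Moreover $\pm[U,U]\ge0$ on $V_\pm$.

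Define
$$K_1=e^{-i\delta N}\{\tau=S_1u\},\qquad K_2=\{\tau=-S_2u\}.$$
The errors at $x=0$ then satisfy $U_1^m\in V_-$, $U_2^m\in V_+$ and $U_j^m-U_{3-j}^{m-1}\in K_j$.

**Lemma 2.1 (Iteration matrix).** *For dissipative conditions, $\mathbb C^{2d}=K_1\oplus K_2$. Let $P$ be the projection onto $K_1$ along $K_2$. For every $Y\in\mathbb C^{2d}$,*
$$\operatorname{Re}[Y,PY]-\tfrac12[Y,Y]=\operatorname{Re}w^*S_1w+\operatorname{Re}y^*S_2y, \tag{2.5}$$
*where $w$ and $y$ are the displacement parts of $e^{i\delta N}PY$ and $Y-PY$. For non-glancing $k$, the map $T:U_2^{m-2}\mapsto U_2^m$ is well defined, and*
$$(I-T)^{-1}=\Pi P|_{V_+}, \tag{2.6}$$
*where $\Pi$ is the projection onto $V_+$ along $V_-$.*

*Proof.* The flux is positive definite on $K_1$ and negative definite on $K_2$. Hence $K_1\cap K_2$, $K_1\cap V_-$ and $K_2\cap V_+$ are trivial. Both sides of (2.5) equal $\frac12[PY,PY]-\frac12[Y-PY,Y-PY]$.

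Let $W\in V_-$ be the iterate between $U$ and $TU$. Then $U-W\in K_1$ and $W-TU\in K_2$. Thus $P(U-TU)=U-W$, and $\Pi P(I-T)U=U$. ∎

The convergence factor is $\rho(n,k,\delta)=r(T)^{1/2}$, where $r$ denotes the spectral radius.

We say that the method *diverges for the normal $n$* if, for some non-glancing $k$, the matrix $T$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>1$. This then holds on an open set of $k$, so some square integrable interface errors grow geometrically. No positive relaxation parameter repairs such a divergence, since one step of (2.2) has the eigenvalue $\sqrt\mu$, and $\operatorname{Re}\sqrt\mu>1$.

## 3. Media in which overlap does not restore convergence

### 3.1. A sign condition at glancing waves

A *glancing wave* is a triple $g=(p,n,u)$ of real vectors such that
$$|n|=|u|=1,\qquad \Gamma(p)u=u,\qquad u\cdot\partial_n\Gamma(p)u=0.$$
We write $p=k+\xi n$ and $U=(u,Ru)$. By homogeneity, $k\ne0$.

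The wave is a *fold* if the eigenvalue $\gamma$ with $\gamma(p)=1$ has constant multiplicity near $p$ and $\kappa:=\partial_n^2\gamma(p)\neq0$. A fold is *convex* if $\kappa>0$, *concave* if $\kappa<0$, and *simple* if the multiplicity is one. It is *isolated* if all real eigenvalues of $N$ other than $\xi$ are definite.

For dissipative conditions, set
$$h(g,\delta)=[U,PU].$$
This number is continuous in $g$. If the $S_j$ do not depend on $\delta$, it is analytic in $\delta\in\mathbb R$.

**Lemma 3.1 (Sign condition).** *If $g$ is an isolated simple fold and $\kappa\operatorname{Im}h(g,\delta)<0$, then the method diverges for the normal $n$.*

*Proof.* Replace $k$ by $(1+\epsilon)k$, where $\epsilon$ is small and has the sign of $\kappa$. The two eigenvalues near $\xi$ are $(1+\epsilon)(\xi+t)$, where $\gamma(p+tn)=(1+\epsilon)^{-2}$. Thus $t=\pm i\sigma(1+o(1))$ with $\sigma=2\sqrt{\epsilon/\kappa}$, and the new mode is non-glancing.

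The eigenvalue in the upper half plane has an eigenvector $X$ tending to $U$, with
$$X^TJX=\partial_n\gamma\,(1+o(1))=i\kappa\sigma(1+o(1)).$$
Since $JN$ is symmetric, its spectral projection is $XX^TJ/(X^TJX)$. The rest of $\Pi$ stays bounded, because the fold is isolated. By (2.6), the eigenvalues $\mu_j$ of $T$ satisfy
$$\sigma\sum_j\operatorname{Re}\frac1{1-\mu_j}=\sigma\operatorname{Re}\operatorname{tr}(\Pi P)\longrightarrow\operatorname{Re}\frac{h}{i\kappa}=\frac{\operatorname{Im}h}{\kappa}<0.$$
Hence $\operatorname{Re}\mu_j>1$ for some $j$. ∎

We shall use the following observation twice. The section of the slowness surface by a plane through the origin is a bounded algebraic curve, which we take without multiplicities. It has finitely many singular points, finitely many bitangents, and finitely many tangents through any given point. Near a regular point, the $\gamma_j$ that equal one there have the same level set in the plane, so they coincide in the plane by homogeneity. The flux at such a point is $\partial_n\gamma\,|u|^2$ for $n$ in the plane. *A transversal crossing at a regular point therefore gives a definite eigenvalue.*

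Call a glancing wave a *transition wave* if it is a limit of convex simple folds and also a limit of concave simple folds.

**Lemma 3.2 (Transition waves).** *If $g$ is a transition wave and $\operatorname{Im}h(g,\delta)\ne0$, then the method diverges for normals arbitrarily close to $n$.*

*Proof.* By continuity, there are simple folds $(p',n',u')$ near $g$ with $\kappa\operatorname{Im}h<0$. Move $p'$ along the section by the plane spanned by $p'$ and $n'$, keeping $n'$ tangent to it. By the observation above, all but finitely many of the resulting folds are isolated. Lemma 3.1 applies to them. ∎

### 3.2. Conical acoustic axes

Let $d=3$. Suppose that $1$ is an eigenvalue of $\Gamma(p)$ with a two-dimensional eigenspace $E$. Let $L(q)$ be the restriction to $E$ of the quadratic form $\partial_q\Gamma(p)$. The direction of $p$ is a *conical acoustic axis* if
$$L:\mathbb R^3\to\operatorname{Sym}(E)\quad\text{is an isomorphism}.$$
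By the implicit function theorem, such an axis persists under perturbations of $c$. See [1] for the classification of acoustic axes and [20] for their occurrence in weakly anisotropic media.

For example, a cubic crystal has
$$\Gamma(p)=c_{44}|p|^2I+(c_{12}+c_{44})pp^T+\Delta\operatorname{diag}(p_i^2),\qquad\Delta=c_{11}-c_{12}-2c_{44}.$$
Assume that $\Delta\ne0$, which excludes isotropy, and that $c_{12}+c_{44}\ne0$. At a suitable $p=\alpha(1,1,1)$ we have $E=p^\perp$ and $L(p)=2I$. For nonzero $q\perp p$, the form $L(q)$ is $2\alpha\Delta\sum q_iu_i^2$, which is traceless and nonzero on $E$. The axis is thus conical.

**Theorem 3.3 (Divergence for all dissipative conditions).** *Let the medium have a conical acoustic axis at $p$, and let the conditions be dissipative. Choose $\ell>0$ such that the Hermitian parts of $S_1$ and $S_2$ are at least $A/\ell$ at all glancing waves through $p$.*

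1. *If $\delta>\ell$, the method diverges for some normal.*
2. *If the $S_j$ do not depend on $\delta$, this holds for all but finitely many $\delta\ge0$. Moreover, there is a nonempty open set of normals, for each of which the method diverges for all $\delta$ outside a locally finite set.*

For the natural conditions one can take $\ell=\max_n\|\Gamma(n)\|^{1/2}$. Every overlap larger than $1/(2\pi)$ times the longest wavelength therefore gives divergence for some normal.

*Proof. Step 1: a special glancing wave.* For a unit vector $u\in E$, let $v\in E$ be a unit vector orthogonal to $u$. Let $n(u)$ be the normalization of $L^{-1}(vv^T)$. Then $n(-u)=n(u)$, and $\partial_{n(u)}\Gamma(p)u$ has no component in $E$. Its component orthogonal to $E$ is an odd continuous function of $u$, and so has a zero. We fix such a $u$ and put $n_*=n(u)$. Then $g_*=(p,n_*,u)$ is glancing, and
$$\partial_{n_*}\Gamma(p)u=(R+R^T)u=0. \tag{3.1}$$

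*Step 2: the sign of $\operatorname{Im}h(g_*,\delta)$.* Put $U'=(0,Au)$ and $a=u\cdot Au$. By (2.3) and (3.1), $(N-\xi)U'=U$. For $W(x)=e^{ix(N-\xi)}PU$ it follows that
$$[U,W(x)]=h,\qquad \partial_x[U',W(x)]=ih.$$
Let $w$ and $y$ be the displacement parts of $W(\delta)$ and $U-W(0)$. Integration over $(0,\delta)$ gives
$$h=\frac i\delta(a-\chi),\qquad \chi=Au\cdot(w+y).$$
By the Cauchy–Schwarz inequality and (2.5),
$$|\chi|^2\le2a\,(w^*Aw+y^*Ay)\le2a\ell\operatorname{Re}h=\frac{2a\ell}\delta\operatorname{Im}\chi.$$
Thus $\chi$ lies in the disc with center $ia\ell/\delta$ and radius $a\ell/\delta$. Consequently
$$\operatorname{Im}h(g_*,\delta)\ge\frac a\delta\Big(1-\frac\ell\delta\Big)>0\qquad\text{for }\delta>\ell. \tag{3.2}$$

*Step 3: folds of both types.* Let $(p,n,\tilde u)$ be any glancing wave with $\det L(n)\ne0$. In an orthonormal basis $(\tilde u,\tilde v)$ of $E$,
$$L(n)=\begin{pmatrix}0&b\\ b&\nu\end{pmatrix},\qquad b\ne0. \tag{3.3}$$
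Extend this basis to an analytic orthonormal frame of the spectral subspace of $\Gamma(p')$ for the two eigenvalues near one. Let $B(p')$ be the corresponding $2\times2$ block. Its differential at $p$ is $L$, so $B$ is a local diffeomorphism.

Let $(u_\phi,v_\phi)$ be the standard basis of $\mathbb R^2$ rotated by $\phi$. Define $p(t,\phi)$ by $B=I+t\,v_\phi v_\phi^T$. The function $u_\phi\cdot\partial_nB(p(t,\phi))u_\phi$ vanishes at $(0,0)$, and its $\phi$-derivative there is $2b$. It therefore vanishes along a curve $\phi(t)$.

For $t\ne0$ on this curve, the eigenvalue $1$ is simple and the wave is glancing for the same normal $n$. Second order perturbation theory gives
$$\kappa=u_\phi\cdot\partial_n^2B\,u_\phi-\frac{2(v_\phi\cdot\partial_nB\,u_\phi)^2}{t}=-\frac{2b^2+o(1)}t .$$
Both signs occur, so $(p,n,\tilde u)$ is a transition wave.

*Step 4: conclusion.* Since $L$ is onto, there are normals $n_b=n_*+O(b)$ for which (3.3) holds in the basis $(u,v)$. Hence $g_*$ is a limit of transition waves, and is itself one. Lemma 3.2 and (3.2) prove the first assertion. If the $S_j$ do not depend on $\delta$, the analytic function $\operatorname{Im}h(g_*,\cdot)$ has finitely many zeros in $[0,\ell]$ and none beyond.

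For the last assertion, fix $\delta_1>\ell$ and a small $b\neq0$. Every $n$ near $n_b$ has a glancing wave $g=(p,n,\tilde u)$ with $\operatorname{Im}h(g,\delta_1)>0$. The eigenvalue $\xi$ is exactly double, because $\det L(n)\ne0$.

Consider those $n$ for which all other real eigenvalues are definite. They form an open set. The set is nonempty, by the observation on plane sections applied to lines through $p$. For these $n$, the folds of Step 3 are isolated when $t$ is small. Lemma 3.1 then gives divergence whenever $\delta$ is not a zero of the nontrivial analytic function $\operatorname{Im}h(g,\cdot)$. ∎

One might hope that the divergence becomes negligible for large overlap. The next result excludes this under a nondegeneracy assumption. Its proof shows that $\xi$ is exactly a triple eigenvalue of $N$ at $g_*$.

**Theorem 3.4 (Persistence of the divergence).** *In Theorem 3.3, let the $S_j$ be independent of $\delta$. Assume that the three other eigenvalues of $N$ at $g_*$ are simple. Then there is $\beta>0$ such that, for every sufficiently large $\delta$, some normal and some non-glancing mode give an eigenvalue of $T$ with $\operatorname{Re}\mu\ge1+\beta$.*

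The assumption holds at every conical axis of a medium sufficiently close to a given isotropic one. Indeed, $|k|$ is then close to the shear wavenumber. The two pressure eigenvalues are therefore nonreal, and only one eigenvalue remains.

*Proof.* Take $n=n_b$ with $b=\sqrt{\theta/\delta}$, where $\theta>0$ will be fixed and small. Put $V=(v,Rv)$, so that $[U,U]=0$, $[U,V]=b$ and $[V,V]=\nu$. Define $U'$, $a$ and $W$ as above, for this normal.

*A nearby eigenvector.* By (3.1), $\partial_n\Gamma(p)u=O(b)$. The Schur complement of $\Gamma(p+tn)-I$ on $E$ is therefore
$$\begin{pmatrix}t^2(a+O(b^2+t^2))&t(b+O(t))\\ t(b+O(t))&t(\nu+O(t))\end{pmatrix}.$$
Besides the double root $t=0$, its determinant has the real root $\zeta=b^2/(a\nu)+O(b^3)$. The polarization is $u+\alpha v+O(b^3)$, with $\alpha=-b/\nu+O(b^2)$. The corresponding eigenvector of $N$ satisfies
$$X_1=U+\alpha V+\zeta(U'+O(b)),\qquad [X_1,X_1]=b^2/\nu+O(b^3).$$

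*Estimates for $P$.* Identity (2.5) gives $|Y-PY|^2\le C|Y|(|Y|+|Y-PY|)$, so $P$ is bounded uniformly in $\delta$. It also gives
$$|W(\delta)|+|W(0)-U|\le C|h|^{1/2}.$$
Hence the constant $[V,W(x)]$ is $O(|h|^{1/2})$. Inserting the expansion of $X_1$ into $[X_1,W(\delta)]=e^{i\delta\zeta}[X_1,W(0)]$, we obtain
$$(e^{i\delta\zeta}-1)\big(h+O(b|h|^{1/2})\big)=-\zeta e^{i\delta\zeta}\big(a+O(b+|h|^{1/2})\big).$$
Since $\delta\zeta=O(\theta)$, this implies first $h=O(1/\delta)$ and then $\delta h=ia+O(\theta^{1/2}+\delta^{-1/2})$. We now fix $\theta$ so small that, for large $\delta$,
$$|h|\le Cb^2,\qquad \operatorname{Im}h\ge b^2/C,\qquad |PU-U|\le Cb,\qquad |[U,PY]|\le Cb|Y|. \tag{3.4}$$
The last bound follows from the others and the Cauchy–Schwarz inequality for the nonnegative form (2.5). The polarization of that form at $(U,Y)$ is $\frac12([U,PY]+[PU-U,Y])$.

*Approaching the axis.* For small $\phi<0$, put $s=(b/\nu)(e^{i\phi}-1)$ and $\hat u=u+sv$. Then
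$$\hat u^*L(n)\hat u=0,\qquad \hat u^TL(n)\hat u=(b^2/\nu)(e^{2i\phi}-1).$$
The real matrix that maps $\hat u$ to $-iL(n)\hat u$ is symmetric, by the first identity. It thus equals $L(q)$ for some $q$.

Take as Fourier mode the tangential part of $p+\epsilon q$. As $\epsilon\downarrow0$, the double eigenvalue splits into $\xi+\epsilon(q\cdot n\pm i)+o(\epsilon)$. The mode is non-glancing, and
$$\Pi\longrightarrow\sum_{j=0}^2\frac{X_jX_j^TJ}{X_j^TJX_j},\qquad X_0=U+sV.$$
Here $X_2$ is the outgoing unit eigenvector for one of the three other eigenvalues. By assumption, $X_2^TJX_2$ stays away from zero.

We have $X_0,X_1=U+O(b)$, $[U,X_0]=O(b^2)$ and $[U,X_1]=[U,X_2]=0$. By (3.4), $X_i^TJPX_j$ is $O(b^2)$ for $i,j\le1$, and $O(b)$ if exactly one index is $2$. For fixed $\phi$, the matrix of the limit of $\Pi P|_{V_+}$ in the basis $X_0/b,\ X_1/b,\ X_2$ is therefore bounded uniformly in $\delta$.

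Its last two diagonal entries do not depend on $\phi$. Its first diagonal entry has real part
$$\operatorname{Re}\frac{\nu\,(h/b^2+O(\phi))}{e^{2i\phi}-1}=\frac{\nu\operatorname{Im}h}{2\phi b^2}+O(1).$$
Fix $\phi<0$ so close to zero that the trace has real part at most $-3$. Then some eigenvalue $\lambda$ satisfies $\operatorname{Re}\lambda\le-1$ and $|\lambda|\le C$, so that $\operatorname{Re}(1-1/\lambda)\ge1+C^{-2}$. The claim follows from (2.6) for small $\epsilon$. ∎

### 3.3. Nonconvex sheets

**Theorem 3.5 (Divergence caused by inflection).** *Let $d\in\{2,3\}$, and consider the open set of media whose sheets are disjoint but not all convex. On an open dense subset, the method with natural conditions diverges for some normal, for every $\delta$ outside a locally finite set.*

*Proof.* Some central plane section of a sheet is an analytic curve whose curvature changes sign. At such a point the tangent has odd contact order, at least three. Conversely, a tangent with this property defines a transition wave $g$. By Lemma 3.2 and analyticity, it suffices to have $\partial_\delta\operatorname{Im}h(g,0)\ne0$.

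At $\delta=0$ we have $P=P_0=\frac12(I+\Theta)$, where $\Theta(u,\tau)=(Z^{-1}\tau,Zu)$ is self-adjoint for the flux. Differentiating $Pe^{-i\delta N}P_0=e^{-i\delta N}P_0$ and $P(I-P_0)=0$ at $\delta=0$ gives $\partial_\delta P=-i(I-P_0)(N-\xi)P_0$. By (2.3),
$$\partial_\delta h(g,0)=\tfrac i4[\Theta U,(N-\xi)\Theta U]=\tfrac i4H,$$
where
$$H=|u-Z^{-1}Rw|^2+w\cdot(I-\Gamma(p))w,\qquad w=Z^{-1}Ru.$$

If $H\neq0$, then $H\ne0$ along a short arc of the section whose end points have curvatures of opposite sign. This property persists under perturbations of $c$. It remains to prove that $H\ne0$ can be achieved by an arbitrarily small perturbation.

Let $Q=I-nn^T$ and $\Lambda=(I+sQ)^{1/2}$, with $s\ge0$. The map $v\mapsto\operatorname{sym}(k\otimes v)$ is injective. There is thus a nonnegative quadratic form $c^\flat$ on strains $\varepsilon$ which depends only on $Q\varepsilon Q$ and takes the value $|v|^2$ at $\operatorname{sym}(k\otimes v)$ for $v\perp n$. Let $c_s$ be the form $c+sc^\flat$ evaluated at $\Lambda^{-1}\varepsilon\Lambda^{-1}$. Then $c_0=c$, and
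$$A_s=\Lambda^{-1}A\Lambda^{-1},\qquad \Gamma_s(n,\Lambda p)=\Lambda^{-1}R\Lambda^{-1},$$
$$\Gamma_s(\Lambda p+tn)-I=\Lambda^{-1}(\Gamma(p+tn)-I)\Lambda^{-1}.$$
So $(\Lambda p,n,\Lambda u)$ is, up to normalization, a glancing wave for $c_s$. For small $s$ it has the same contact order as $g$.

Put $Z_s=\Lambda A_s^{1/2}\Lambda$ and $w_s=Z_s^{-1}Ru$. The value of $H$ for the new wave is a positive multiple of
$$H_s=|\Lambda u-A_s^{-1/2}\Lambda^{-1}Rw_s|^2+w_s\cdot(I-\Gamma(p))w_s,$$
and $|A_s^{-1/2}\Lambda^{-1}Rw_s|=|Z^{-1}Rw_s|$. We have $Z_sA^{-1}Z_s=\Lambda^2$. Hence $|\Lambda w_s|$ does not depend on $s$, and $Z_s\ge Z$ by monotonicity of the matrix square root. In particular, $w_s$ is bounded and $Qw_s\to0$ as $s\to\infty$.

If $Qu\ne0$, then $|\Lambda u|\to\infty$, and so $H_s\to\infty$. If $u=\pm n$, then $Ru\perp n$ because the flux vanishes. In that case $w_s\cdot Zw_s\le w_s\cdot Ru\to0$, and $H_s\to1$. The analytic function $H_s$ is therefore nontrivial, and it is nonzero for all small $s>0$. ∎

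## 4. Convergence for large overlap

From now on we use the natural conditions. The next theorem allows both convex and concave folds. It makes no assumption on the relative directions of phase and group velocity.

**Theorem 4.1 (Existence of a threshold overlap).** *Let $\mathcal K$ be a compact set of pairs $(c,n)$ all of whose glancing waves are folds. Assume that the multiplicity at each fold remains constant also when $c$ varies slightly within the family. Then there is $\delta^*$ such that $\rho(n,k,\delta)<1$ for all $(c,n)\in\mathcal K$, all $\delta\ge\delta^*$ and all non-glancing $k$.*

*Proof. Large $k$.* For $U\in V_\pm$,
$$|Z^{-1/2}(\tau\pm Zu)|^2=|Z^{-1/2}\tau|^2+|Z^{1/2}u|^2\pm[U,U]\ge\beta|U|^2. \tag{4.1}$$
Each half step is thus bounded by $C\|e^{\pm i\delta N}|_{V_\pm}\|$.

Conjugation by $\operatorname{diag}(|k|I,I)$ turns $N$ into $|k|$ times the matrix for the mode $k/|k|$ and the frequency $1/|k|$. At frequency zero that matrix has no real eigenvalue. The bound is therefore at most $C|k|e^{-\beta|k|\delta}$ for large $|k|$. This settles $|k|\ge k_0$ and $\delta\ge1$, for some $k_0$. By compactness, it remains to find a threshold in a neighborhood of each point $(c,n,k)$, glancing or not.

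*Local spectral structure.* At the base point, group the eigenvalues of $N$ into the nonreal ones, the definite ones and the folds. Nearby, write $U_e$ for the spectral component of a vector $U$ belonging to the first group. Write $U_j$ for its component in the spectral subspace $G_j$ of the $j$th fold. These projections are uniformly bounded.

Near the $j$th fold, $\gamma(k+\xi n)=1$ has two roots $\xi_j\pm s_j$, with $\xi_j$ and $s_j^2$ real and $s_j$ small. If $\gamma$ has multiplicity $r_j$, then $\dim G_j=2r_j$. Each root has an eigenspace of dimension $r_j$, also when $s_j=0$.

For non-glancing $k$ we have $s_j\ne0$. One eigenspace then lies in $V_+$ and the other in $V_-$, since the roots are either conjugate, or real with opposite signs of $\partial_n\gamma$. Choose the sign so that $\xi_j+s_j$ belongs to $V_+$, and put $\sigma_j=\operatorname{Im}s_j\ge0$.

Let $M_j=(N-\xi_j)|_{G_j}$. The map $M_j+s_j$ has constant rank $r_j$, including at $s_j=0$, so its pseudoinverse is locally bounded. For $s_j\neq0$ its range is $V_+\cap G_j$. Thus for $U\in V_+$,
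$$U_j=(M_j+s_j)F_j,\qquad F_j\in G_j,\qquad |F_j|\le C|U_j|. \tag{4.2}$$

For a small $\epsilon>0$, define on $V_\pm$
$$\mathcal E_\pm(U)=\pm[U,U]+\sum_j\sigma_j|U_j|^2+\epsilon|U_e|^2,\qquad \mathcal D(U)=\sum_j\sigma_j^2|U_j|^2+|U_e|^2.$$
The forms $\mathcal E_\pm$ are positive definite. The flux controls the propagating components, and the other terms control the evanescent ones.

*Reflection.* Let $U\in V_+$ and $W\in V_-$ be two successive iterates, evaluated at $x=\delta$. Then $Y=U-W$ has the form $(y,Zy)$, so $[Y,Y]\ge\beta|Y|^2$. Also
$$-[W,W]=[U,U]-[Y,Y]-2\operatorname{Re}[U,W]. \tag{4.3}$$
By flux-orthogonality,
$$[U,W]=[U_e,W_e]+\sum_{\sigma_j>0}[U_j,W_j].$$
The first term is bounded by $|U_e|(|U_e|+C|Y|)$. In the other terms $s_j=i\sigma_j$, and (4.2) gives
$$[U_j,W_j]=-2i\sigma_j[F_j,W_j]=-2i\sigma_j[F_j,\,M_jF_j+i\sigma_jF_j-Y_j].$$
Since $[F_j,M_jF_j]$ is real, it does not contribute to the real part. Therefore
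$$|\operatorname{Re}[U,W]|\le C\big(\mathcal D(U)+\mathcal D(U)^{1/2}|Y|\big).$$

Insert $W=U-Y$ in the remaining terms of $\mathcal E_-(W)$ and use (4.3). This yields
$$\mathcal E_-(W)\le\mathcal E_+(U)-\big(\beta-C\epsilon-C\max_j\sigma_j\big)|Y|^2+C\big(\mathcal D(U)+\mathcal D(U)^{1/2}|Y|\big).$$
We choose $\epsilon$ and the neighborhood small, and obtain
$$\mathcal E_-(W)+\tfrac\beta2|Y|^2\le\mathcal E_+(U)+C_1\mathcal D(U), \tag{4.4}$$
with $C_1$ independent of $\delta$.

*Crossing the overlap.* Let $U=e^{i\delta N}U^0$ with $U^0\in V_+$. The flux is unchanged, while
$$|U_j|=e^{-\sigma_j\delta}|U^0_j|,\qquad |U_e|\le Ce^{-\beta\delta}|U_e^0|.$$
For $\delta\ge C_1/2$ we have $(1+C_1\sigma_j)e^{-2\sigma_j\delta}\le1$. Hence $\mathcal E_+(U)+C_1\mathcal D(U)\le\mathcal E_+(U^0)$ for large $\delta$, uniformly in the neighborhood.

If $U^0\ne0$, then $Y\ne0$, because $V_+\cap V_-=\{0\}$. So (4.4) gives $\mathcal E_-(W)<\mathcal E_+(U^0)$. Reversing $x$ gives the same inequality for the second half step. Thus $T$ strictly decreases a positive definite form, and $r(T)<1$. ∎

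The theorem applies, with all normals at once, to isotropic media in two and three dimensions. The existence of a threshold in the planar isotropic case is the result of [4], where an explicit value is also given. For a planar medium with disjoint sheets, the theorem applies to each normal except the finitely many inflection directions.

**Theorem 4.2 (Convexity criterion).** *For $d\in\{2,3\}$ there is an open dense set of elasticity tensors on which the following statements are equivalent for the natural conditions.*

1. *There is $\delta^*$ such that $\rho(n,k,\delta)<1$ for all $\delta\ge\delta^*$, all normals $n$ and all non-glancing $k$.*
2. *The slowness sheets are disjoint and convex.*

*Proof.* Take the union of three open sets:

- the media with simple eigenvalues $\gamma_j$ whose Hessians are positive definite for $p\ne0$;
- the media with a conical acoustic axis;
- the open dense subset of Theorem 3.5.

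Both statements hold on the first set, by Theorem 4.1. Both fail on the other two, by Theorems 3.3 and 3.5. It remains to prove density.

For $p\ne0$ the map $c\mapsto\Gamma(p)$ is onto the symmetric matrices, since $u\mapsto\operatorname{sym}(p\otimes u)$ is injective. Matrices with a double eigenvalue form a stratum of codimension two, and those with a triple eigenvalue a stratum of codimension five. By parametric transversality, $\Gamma$ restricted to the unit sphere is transversal to both for almost every $c$.

For $d=2$ the sheets are then disjoint. For $d=3$ each multiple eigenvalue is double, and the traceless part of $L$ is onto. As $L(p)=2I$, the axis is conical.

Finally, suppose the sheets are disjoint and convex, so that each $\gamma_j$ is a convex function. Add to $c$ the isotropic tensor with first Lamé coefficient $-s$ and shear modulus $s$. This changes $\gamma_j$ into $\gamma_j+s|p|^2$. For small $s>0$ the new medium belongs to the first set. ∎

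In three dimensions, every isotropic medium is a limit of cubic media with conical axes. The threshold of the isotropic case is thus lost under arbitrarily small perturbations. In the plane it survives all small perturbations.

## 5. Curved interfaces and heterogeneous media

Let $\Omega$ be a bounded Lipschitz domain. Let $O\Subset\Omega$ be a nonempty open set with smooth boundary $\Sigma$ and outer normal $n(y)$. We take
$$\Omega_1=\{\operatorname{dist}(\cdot,O)<\delta\},\qquad \Omega_2=\Omega\setminus\overline O.$$
Both sets may have several components. The tensor $c$ and the density $\varrho$ are measurable, bounded and uniformly positive, and they are smooth near $\Sigma$. The transmission conditions are the natural ones, with $Z=(\varrho\,\Gamma(n_j))^{1/2}$. On $\partial\Omega$ we impose an impedance condition with any bounded, uniformly positive symmetric $Z$.

Put $z=\omega\delta$. Let $\mathbf T_\delta(z)$ be the operator on $L^2(\Sigma)^d$ which maps the transmission datum of the error in $\Omega_2$ to its value two iterations later. We dilate space by $1/\delta$, so that the overlap becomes one and the frequency becomes $z$. Operator norms are unchanged.

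For $y\in\Sigma$, let $T_y(k,z)$ be the iteration matrix, acting on transmission data, of the half space problem with overlap one and with coefficients and normal frozen at $y$. For real $z>0$ and non-glancing $k/z$, it is similar to the matrix $T$ of Section 2 with mode $k/z$ and overlap $z$.

**Lemma 5.1 (Subdomain estimates).** *Fix $z_0>0$. For $|z|\ge z_0$, $0<\operatorname{Im}z\le\operatorname{Re}z$ and small $\delta$,*
$$\|\mathbf T_\delta(z)\|+\sup_{y,k}\|T_y(k,z)\|\le\frac{C|z|^4}{\operatorname{Im}z}\,e^{-\beta\operatorname{Im}z}. \tag{5.1}$$
*For fixed $z$, the operators $e^\varphi\mathbf T_\delta e^{-\varphi}$ are bounded uniformly in $\delta$ and in real $\varphi$ with $|\nabla\varphi|\le\beta\operatorname{Im}z$. Also $T_y(k,z)\to0$ as $|k|\to\infty$, uniformly in $y$.*

*Proof.* Test a subdomain problem with datum $f$ against $e^{2\varphi}u$, multiply by $i\bar z$, and take real parts. On a half space, truncate $\varphi$ first. Let $I_1$, $I_0$ and $I_\partial$ be the integrals, with weight $e^{2\varphi}$, of the strain energy, of $\varrho|u|^2$, and of $u^*Zu$ on the boundary. Then
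$$\operatorname{Im}z\,(I_1+|z|^2I_0)+|z|^2I_\partial\le C|z|\,\|e^\varphi f\|I_\partial^{1/2}+C\|\nabla\varphi\|_\infty|z|(I_1I_0)^{1/2}.$$
With $\varphi=0$, this computation and Korn's inequality show that the problem is coercive. For $|\nabla\varphi|\le\beta\operatorname{Im}z$ and $\beta$ small, it gives
$$\operatorname{Im}z\,(I_1+|z|^2I_0)\le C\|e^\varphi f\|^2. \tag{5.2}$$

The other interface lies at distance one from the boundary. Apply interior $H^2$ estimates on balls of radius $1/2$ centered on it. They bound the next datum locally in $H^{1/2}$ by $C|z|^3$ times the local $L^2$ norm of $u$. Summing over the balls proves the weighted bound. On half spaces, the $H^{1/2}$ bound also gives the decay in $k$.

Finally, (5.1) follows by taking $\varphi=\beta\operatorname{Im}z\min(1,\operatorname{dist})$, where the distance is measured from the interface carrying $f$. ∎

**Lemma 5.2 (Reduction to half spaces).** *For fixed $m$ and fixed $z$ with $0<\operatorname{Im}z\le\operatorname{Re}z$,*
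$$\lim_{\delta\to0}\|\mathbf T_\delta(z)^m\|=\sup_{y,k}\|T_y(k,z)^m\|.$$

*Proof.* Let $y_\delta\to y$ in $\Sigma$, and translate $y_\delta/\delta$ to the origin. On each ball, the interfaces converge smoothly to two planes and the coefficients converge to constants. We identify the interfaces locally with these planes. Denote the position by $X$.

Suppose the data $f_\delta$ are bounded with weight $e^{\beta\operatorname{Im}z|X|}$ and converge weakly to $f$ on each ball. By (5.2) and the local Korn inequality, the subdomain solutions are locally bounded in $H^1$. Every weak limit is a finite energy solution of the half space problem with datum $f$, and is therefore unique.

The next data are locally bounded in $H^{1/2}$, and are bounded with the same weight. They thus converge strongly on balls and have uniformly small tails. Repeating the argument gives
$$\|\mathbf T_\delta^mf_\delta\|\longrightarrow\|\mathbf T_y^mf\|, \tag{5.3}$$
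where $\mathbf T_y$ is the Fourier multiplier with symbol $T_y$. Taking $f$ with compact support proves the lower bound.

For the upper bound, put $S=\mathbf T_\delta^m$. By Lemma 5.1, the holomorphic function $\zeta\mapsto e^{i\zeta\cdot X}Se^{-i\zeta\cdot X}$ is bounded for $|\operatorname{Im}\zeta|\le\beta\operatorname{Im}z$, uniformly in $\delta$. Cauchy's estimate gives
$$\|e^{i\zeta\cdot X}S-Se^{i\zeta\cdot X}\|\le C|\zeta|\qquad(\zeta\in\mathbb R^d).$$

Let $\psi$ be smooth and supported in the unit ball, with $\|\psi\|_{L^2}=1$. Put $\psi_a(X)=l^{-d/2}\psi((X-a)/l)$. Then $\int\|\psi_af\|^2da=\|f\|^2$, and Plancherel's theorem in $a\in\mathbb R^d$ gives
$$\int\|(\psi_aS-S\psi_a)f\|^2da\le Cl^{-2}\|f\|^2.$$
So $\|S\|$ exceeds by at most $C/l$ the supremum of $\|Sf\|$ over unit data supported in a ball of radius $l$. Every sequence of such data has a subsequence to which (5.3) applies, with $\|f\|\le1$. Let $\delta\to0$ and then $l\to\infty$. ∎

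We now use two facts from potential theory [18]. First, for a holomorphic operator function $F$, the functions $\log\|F\|$ and $\log r(F)$ are subharmonic; the second statement is Vesentini's theorem. Second, in the upper unit half disc, the harmonic measure of the arc seen from $it$, $0<t\le\frac12$, has density comparable to $t\sin\vartheta$ at $e^{i\vartheta}$. This follows by odd reflection of the Poisson kernel.

**Theorem 5.3 (Convergence with attenuation).** *Assume that the pairs $(c(y)/\varrho(y),n(y))$, $y\in\Sigma$, satisfy the hypotheses of Theorem 4.1. Then there are $D^*,\beta>0$ with the following property. For each $D\ge D^*$ and $0<\eta\le\frac14$, there are $C$ and $\delta_0$ such that, at the frequency $\omega=D(1+i\eta)/\delta$,*
$$\|\mathbf T_\delta^m\|\le Ce^{-\beta\eta Dm}\qquad\text{for all $m$ and all }\delta\le\delta_0.$$

The threshold $D^*$ does not depend on the attenuation $\eta$. The hypothesis holds for every medium that is isotropic on $\Sigma$.

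*Proof.* Fix $y$ and $k$. The function $F(z)=\log r(T_y(k,z))$ is subharmonic in the half disc $|z-D|<D/2$, $\operatorname{Im}z>0$. It is also bounded above there. Indeed, the energy identity on a half line gives $\pm\operatorname{Re}(\bar zu^*\tau)\ge0$ on $V_\pm$, so the argument of (4.1) applies.

Only finitely many $z$ on the diameter make $k/z$ glancing, since rescaling $k$ splits every fold, as in Lemma 3.1. If $D\ge2\delta^*$, Theorem 4.1 shows that $F$ has nonpositive boundary values at the other points of the diameter.

On the arc, (5.1) gives
$$F\le C+3\log D+|\log\sin\vartheta|-\beta D\sin\vartheta.$$
The extended maximum principle then yields
$$F(D+i\eta D)\le\eta\,(C+C\log D-D/C)\le-3\beta\eta D$$
for large $D$ and a new $\beta$, uniformly in $y$, $k$ and $\eta$.

At this $z$, the matrices $T_y(k,z)$ are continuous in $(y,k)$ and tend to zero as $|k|\to\infty$. Their resolvents are therefore uniformly bounded on the circle of radius $e^{-2\beta\eta D}$. Hence $\sup_{y,k}\|T_y^m\|\le\frac12e^{-\beta\eta Dm}$ for some $m$. Lemma 5.2, the bound (5.1) and submultiplicativity complete the proof. ∎

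**Theorem 5.4 (Geometric growth without attenuation).** *Suppose that for some $y\in\Sigma$ the frozen half space problem, with frequency one and overlap $D>0$, has a non-glancing mode with $r(T)>q>1$. Let $\epsilon>0$ and $M\in\mathbb N$. Then for every sufficiently small $\delta$ there is a real $\omega$, with $|\omega\delta-D|<\epsilon$, at which the subdomain problems are well posed and*
$$\|\mathbf T_\delta^m\|\ge q^m\qquad\text{for }m=1,\dots,M.$$
*For each sufficiently small fixed $\eta>0$, the same inequalities hold at $\omega=D(1+i\eta)/\delta$ for all small $\delta$.*

*Proof.* Let $k$ be the given mode. As $t\downarrow0$, we have $r(T_y(Dk,D+it))\to r(T)>q$. Lemma 5.2 then gives the last assertion.

For the first assertion we may assume $\epsilon<D/2$. By submultiplicativity it suffices to treat the single power $m=M!$.

For fixed $\delta$, the analytic Fredholm theorem shows that the subdomain problems are well posed at all but finitely many $z\in[D-\epsilon,D+\epsilon]$, and that $\mathbf T_\delta(z)$ is meromorphic. Suppose that $\|\mathbf T_\delta(z)^m\|<q^m$ at all the remaining interior points of this interval.

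We apply the maximum principle to $m^{-1}\log\|\mathbf T_\delta^m\|$ in the half disc above the interval. The poles can first be removed by a polynomial factor with real zeros. The logarithm of the modulus of this factor is the Poisson integral of its boundary values, so it cancels from the inequality. Using (5.1) on the arc, we obtain
$$m^{-1}\log\|\mathbf T_\delta(D+it)^m\|\le\log q+Ct,\qquad 0<t\le\epsilon/2, \tag{5.4}$$
with $C$ independent of $\delta$ and $t$.

Fix $t$ so small that $\log r(T_y(Dk,D+it))>\log q+Ct$. For small $\delta$, (5.4) contradicts Lemma 5.2. ∎

Every unit vector occurs as an outer normal of the closed interface $\Sigma$. Suppose that $c/\varrho$ is constant on $\Sigma$, and that it has a conical axis or belongs to the set of Theorem 3.5. Then Theorem 5.4 applies for all $D$ outside a locally finite set, whatever the shape of $\Sigma$. In the conical case only finitely many $D$ are excluded. In particular, for a constant medium in the open dense set of Theorem 4.2, the conclusion of Theorem 5.3 holds if and only if the sheets are disjoint and convex.

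## 6. Conclusions

For generic elastic media, the Schwarz method with natural conditions has a threshold overlap valid for all orientations exactly when the slowness sheets are disjoint and convex. Convergence forces $\operatorname{Im}h$ to follow the sign of the curvature at simple folds, and hence to vanish at transition waves. At a conical acoustic axis, no fixed dissipative condition can achieve this once the overlap is large. For the natural conditions, the half space analysis also governs smooth closed interfaces at high frequency, in the sense of Theorems 5.3 and 5.4.

The results have three limitations. Convergence on curved interfaces is proved only with attenuation and without cross points. Theorem 5.4 gives growth over arbitrarily many iterations, but not an eigenvalue outside the unit disc for a fixed bounded problem. Finally, our theorems concern stationary iterations. How much transition waves slow down Krylov acceleration remains open.
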